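# The capacity of heredity under copying and transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replicating population sends its genomes through a noisy channel in every generation, with no encoder or decoder. We ask how much information selection can maintain, optimized over all genome lengths, fitness landscapes and two-parent recombination schemes. The population is infinite and mates at random, sites mutate independently through a fixed irreducible aperiodic channel, and at least a fraction $1/M$ of offspring survive. Let $\Lambda$ be the channel's asymptotic information half-life, in generations. We prove that, as $M\to\infty$, the capacity is $\Theta(\ln M)$ if $\Lambda<1$ and $M^{\theta(\Lambda)+o(1)}$ if $\Lambda\ge1$. The exponent is given exactly by an optimization over trees, and lies between $(\Lambda-1)/2$ and $(\Lambda-1/\Lambda)/2$. Without recombination the capacity is always logarithmic. For reversible channels with a given stationary distribution, copy information determines the smallest possible exponent. When $\Lambda>1$, such a channel exceeds this exponent if and only if it carries transformation information.

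## I. Introduction

Shannon's coding theorem says how much information a channel can carry when an engineer chooses the code. Heredity has no engineer. Parental genomes are recombined, replicated with errors and passed on, and the only correction is that some offspring die.

Kolchinsky and Corominas-Murtra [1] argued that, without an external coder, it matters whether a channel *copies* a message or systematically *transforms* it. They derived a decomposition $I=I^{\rm copy}+I^{\rm trans}$ of mutual information from axioms, with biased mutation as their leading example. Their measures describe one replication. They leave open what takes the place of the coding theorem. How much information can a population keep by repeated use of a replication channel, and how does the answer depend on the two kinds of information?

The first question goes back to Kimura [2] and Eigen [3]. Eigen's error threshold limits an asexual master sequence to a length logarithmic in its selective advantage. Hermisson et al. [4] treat mutation–selection balance for broad classes of symmetric landscapes, and Ref. [5] gives approximate relations for general asexual ones. MacKay [6], Watkins [7], and Peck and Waxman [8] showed in particular models that sex allows much more information at a given mutation rate. Hledík, Barton and Tkačik [9] proved a general bound on the *rate of accumulation* of information, which grows with population size. They also found that the cost of *maintaining* information depends on its encoding. To our knowledge, the maximum over all encodings and recombination schemes has not been determined, or even shown to be finite.

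In this paper we find that maximum, to leading order in the exponent, for a fixed channel and large fecundity. It has a phase transition. When the second eigenvalue modulus $\lambda$ of the channel satisfies $2\lambda^2<1$, no recombination scheme escapes Eigen's logarithm. When $2\lambda^2>1$, the capacity is a power of the fecundity. This is the Kesten–Stigum threshold, familiar from branching processes, noisy circuits and broadcasting on trees [10–12].

Our lower bound uses hierarchical assembly by crossover. That idea underlies the building-block view of genetic algorithms [13] and gene pyramiding in breeding [14, 15]. Here the whole assembly must coexist within one population at equilibrium, while mutation erodes it. The main work is the converse, which shows that nothing does better.

Section II defines the capacity and states the main theorem. Section III relates it to copy and transformation information, and Section IV gives an example from nucleotide substitution. The appendices contain the proofs.

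## II. The capacity of heredity

### A. Preliminaries

Let $\mathcal A$ be a finite alphabet with at least two letters. Let $W(y|x)$ be an irreducible aperiodic channel on $\mathcal A$, with stationary distribution $\pi$, and put $\pi_*=\min_x\pi(x)$. Let $\lambda<1$ be the largest modulus of an eigenvalue of $W$ other than $1$. The *information half-life* is

$$\Lambda=\frac{\ln2}{-2\ln\lambda},$$

with $\Lambda=0$ if $\lambda=0$. Thus $\lambda^{2t}=2^{-t/\Lambda}$, and $\Lambda>1$ is equivalent to $2\lambda^2>1$. Information is measured in nats.

A *population* is a distribution $\nu$ on genomes in $\mathcal A^n$. A *recombination scheme* is any distribution $r$ on subsets $S\subseteq[n]$, which we call masks. To produce an offspring, draw two parents from $\nu$ and a mask from $r$, independently. Take the sites in $S$ from the first parent and the rest from the second, and pass each site independently through $W$. Write $R_r(\nu)$ for the resulting distribution. Asexual reproduction is the case $S=[n]$. Free recombination and arbitrary linkage maps are also included.

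A *fitness landscape* gives each genome a survival probability $F\in[0,1]$. The next population is $\nu'=F\,R_r(\nu)/\bar F$, where $\bar F$ is the fraction that survives. A population with *fecundity* $M$ can replace itself when $\bar F\ge1/M$. Such a landscape exists for a given $\nu'$ exactly when

$$\nu'\le M\,R_r(\nu)\quad\text{pointwise}.\tag{1}$$

For sufficiency, take $F=\nu'/(MR_r(\nu))$.

A *history* is a sequence $(\nu_g,r_g)_{g\in\mathbb Z}$ with $\nu_{g+1}\le MR_{r_g}(\nu_g)$. The landscape and the scheme may change in every generation, and may depend on the population. Histories include cycles and all trajectories that start from the neutral population $\pi^n$. A constant history is an *equilibrium*, and is maintained by a fixed landscape.

As in Ref. [9], we measure genetic information by the Kullback–Leibler divergence from neutrality. The *capacity of heredity* is

$$C_W(M)=\sup D(\nu_g\Vert\pi^n),$$

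where the supremum runs over all genome lengths, histories and generations.

### B. The exponent $\theta$

Suppose that two classes of genomes have frequencies $M^{-z_1}$ and $M^{-z_2}$. By Eq. (1), the offspring of their matings can reach frequency about $M^{-z}$ only if $z_1+z_2\le z+1$. Also, if $M^u$ classes coexist, a typical one has $z\ge u$. These two constraints lead to the following definition.

A *labelled tree* is a finite rooted tree in which each node $v$ has at most two neighbours farther from the root, called its *parents*. Each node has a label $z_v\ge0$, and the labels of the parents of $v$ sum to at most $z_v+1$. We write $|v|$ for the depth of $v$. A *$u$-tree* is a labelled tree whose root has label $u$ and whose labels are all at least $u$.

Let $G_t(u)$ be the largest number of depth-$t$ nodes in a $u$-tree, and define

$$\tau(u)=\inf_{t\ge1}\frac{t}{\log_2G_t(u)},\qquad
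\theta(\Lambda)=\int_0^\infty\Big(1-\frac{\tau(u)}{\Lambda}\Big)_+du,\tag{2}$$

with $\theta(0)=0$. The number $\tau(u)$ is the time needed to double the number of contributing ancestors when all of them are rare at level $u$.

Appendix A shows that $\theta$ is continuous, vanishes for $\Lambda\le1$, and is strictly increasing for $\Lambda\ge1$, where

$$\frac{\Lambda-1}{2}\le\theta(\Lambda)\le\frac{\Lambda-1/\Lambda}{2}.\tag{3}$$

We have no closed form for $\theta$, but finite trees approximate $\tau$ with an explicit error, given in Eq. (A1).

### C. The capacity theorem

**Theorem 1.** *Fix an irreducible aperiodic channel $W$, and let $M\to\infty$.*

*(a) If $\Lambda<1$, then $C_W(M)=\Theta(\ln M)$. If reproduction is restricted to be asexual, the capacity is $\Theta(\ln M)$ for every $\Lambda$.*

*(b) If $\Lambda\ge1$, then*

$$C_W(M)=M^{\theta(\Lambda)+o(1)}.$$

*(c) If $\Lambda>1$ and recombination is restricted to one crossover at a uniformly random position, the capacity is at least $M^{\theta(\Lambda)/(1+\Lambda)-o(1)}$.*

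*All the lower bounds are attained by equilibria.*

Since $C_W$ is nondecreasing, it is finite for every $M$, although genome length is unrestricted. Part (c) shows that ordinary crossover already has the optimal threshold.

The optimal population works as an assembly line. Rare classes each carry a favourable segment, and matings between matching classes join the segments. At a stage with $M^u$ classes, doubling the segment takes $\tau(u)$ generations, during which mutation multiplies its information by $2^{-\tau(u)/\Lambda}$. The doubling pays if $\tau(u)<\Lambda$, and $\theta$ adds up the gains.

An arbitrary population need not have distinct classes. One genome might supply many different assemblies, so that useful ancestors would not be rare. The key step of the converse, Lemma C.4, excludes any gain from this. If many commonly carried segments are each built from many ancestors, they can be merged into far fewer segments with little loss of information. An extremal choice of segments leaves no room for such a merger.

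## III. Copying versus transformation

Take $\pi$ as the source distribution. The copy information of Ref. [1] is

$$I^{\rm copy}(W)=\sum_x\pi(x)\,d_+\big(W(x|x),\pi(x)\big),$$

where $d_+(a,b)$ is the binary Kullback–Leibler divergence if $a>b$, and zero otherwise. The transformation information is $I^{\rm trans}=I-I^{\rm copy}$. The channels

$$W_\gamma(y|x)=\gamma\,\delta(x,y)+(1-\gamma)\pi(y),\qquad0\le\gamma<1,$$

have $I^{\rm trans}=0$ [1] and second eigenvalue $\gamma$. Their mutual information is continuous and strictly increasing in $\gamma$.

For a reversible channel $W$, define $\gamma$ by $I(W_\gamma)=I^{\rm copy}(W)$. Let $\theta_W$ be the exponent of $W$ in Eq. (2), and let $\theta^{\rm copy}$ be that of $W_\gamma$.

**Theorem 2.** *Let $W$ be irreducible, aperiodic and reversible. Then $\lambda\ge\gamma$, with equality if and only if $I^{\rm trans}(W)=0$. Consequently:*

*(a) $\theta^{\rm copy}$ is the smallest capacity exponent among such channels with the same stationary distribution and copy information as $W$.*

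*(b) If $\Lambda>1$, then $\theta_W>\theta^{\rm copy}$ if and only if $I^{\rm trans}(W)>0$.*

For these channels the decomposition therefore has an operational meaning. Copy information fixes the guaranteed exponent. Above the threshold, any transformation information multiplies the capacity by a positive power of $M$.

Copying is not necessary for a large capacity. A binary symmetric channel with flip probability strictly between $(2+\sqrt2)/4$ and $1$ has $I^{\rm copy}=0$ and $\Lambda>1$.

Reversibility is needed in Theorem 2. The channel on two-bit words that drops the first bit and appends a random one has $I^{\rm copy}>0$ and $\lambda=0$.

## IV. Copy and transformation in nucleotide substitution

In Kimura's two-parameter channel [16], a transition (A↔G or C↔T) has probability $\alpha$, and each of the two transversions has probability $\beta$. Assume $0<\beta\le\alpha\le1/4$. The nontrivial eigenvalues are $1-4\beta$ and, twice, $1-2\alpha-2\beta$. Hence

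$$\lambda=1-4\beta,\qquad\gamma=1-\tfrac43(\alpha+2\beta).$$

In this range the exponent does not depend on the transition probability at all. Letting $\alpha,\beta\to0$ at a fixed ratio, Eq. (3) gives

$$\theta_W\sim\frac{\ln2}{16\beta},\qquad\frac{\theta^{\rm copy}}{\theta_W}\to\frac{3\beta}{\alpha+2\beta}.$$

In the same limit $I^{\rm copy}/I\to1$. With $\alpha=4\beta$, transformation accounts for a vanishing fraction of the information in one replication, but for half of the capacity exponent.

## V. Discussion

Under the assumptions of Section II, a single property of the replication channel sets the exponent of the information that selection can maintain. When the half-life exceeds one generation, recombination turns a logarithmic dependence on fecundity into a power law. The upper bound allows arbitrary epistasis, changing environments and frequency-dependent selection.

Like Shannon's theorem, this describes an optimum and does not say that organisms approach it. The constructed equilibria contain very rare classes, and we do not claim that they are stable under a fixed landscape.

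Three problems remain. The first is the capacity of finite populations. The second is the sharp behaviour at fixed $M$ as mutation becomes rare, since our limit takes $M\to\infty$ first. The third is the precise order at $\Lambda=1$, which we place only between $\ln M$ and $M^{o(1)}$.

## Appendix A: Properties of $\tau$ and $\theta$

**Lemma A.1.** *The function $\tau$ is nondecreasing, equals $1$ on $[0,1]$, and satisfies $u\le\tau(u)\le\lceil u\rceil$ for $u\ge1$.*

*Proof.* Multiplying all labels by a number in $[0,1]$ preserves the tree rule, which gives monotonicity. For $u\le1$, the full binary tree with constant labels is allowed.

For $u\ge1$, a chain of $\lceil u\rceil-1$ steps can raise the label to $u+\lceil u\rceil-1$. That node can have two parents with label $u$, so $\tau(u)\le\lceil u\rceil$.

Finally, $2^a+2^b\le2^{a+b}$ for $a,b\ge1$. Hence $\sum_{|v|=t}2^{z_v/u}$ grows by at most a factor $2^{1/u}$ per level, and $G_t(u)\le2^{t/u}$. ∎

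The continuity and monotonicity of $\theta$ follow. For $\Lambda\ge1$, inserting $\max(1,u)$ for $\tau(u)$ in Eq. (2) gives the upper bound in Eq. (3). Inserting $\lceil u\rceil$ gives $m-m(m+1)/(2\Lambda)\ge(\Lambda-1)/2$, where $m=\lfloor\Lambda\rfloor$.

**Lemma A.2.** *If a labelled tree has root label $z$ and all labels at least $u$, then*

$$\sum_{|v|=t}(1+z_v)\le2(1+z)(1+t)^2G_t(u).$$

*Proof.* We first show that the number $N_t$ of depth-$t$ nodes is at most $(1+z)(1+t)G_t(u)$. This is trivial if $u\le1$ or $N_t=0$.

Otherwise, let $n_v$ count the depth-$t$ nodes in the subtree of $v$. If $|v|<t$ and $n_v>0$, some parent $v'$ has $n_{v'}/z_{v'}\ge n_v/(z_v+1)$. Follow such parents from the root, and stop at the first node $v$ with $z_v\le u+|v|$ or $|v|=t$. A step from depth $d$ multiplies the ratio $n/z$ by at least $(u+d)/(u+d+1)$. So the stopping node has

$$n_v\ge\frac{n_v}{z_v}\ge\frac{N_t}{z}\cdot\frac{u}{u+t}\ge\frac{N_t}{z(1+t)}.$$

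If $|v|=t$, then $n_v=1$. Otherwise, attaching the subtree of $v$ to a chain with labels $u,u+1,\dots,u+|v|-1$ gives a $u$-tree. In both cases $n_v\le G_t(u)$, which proves the bound on $N_t$.

The tree rule gives $\sum_{|v|=t}z_v\le z+\sum_{d<t}N_d$. Since $G_d(u)\le G_t(u)$ for $d\le t$, the lemma follows. ∎

Grafting trees gives $G_{s+t}\ge G_sG_t$, so $1/\tau=\lim_t t^{-1}\log_2G_t$. Iterating Lemma A.2 then yields

$$G_t(u)\le2^{t/\tau(u)}\le2(1+t)^2G_t(u).\tag{A1}$$

## Appendix B: Lower bounds in Theorem 1

From now on $L=\ln M$, and $M$ is sufficiently large. We use the fact that a mixture $\nu=p\mu+(1-p)\mu'$ satisfies

$$D(\nu\Vert\pi^n)\ge p\,D(\mu\Vert\pi^n)-\ln2.\tag{B1}$$

### 1. The logarithmic bound

Let $\nu$ be the equal mixture of $\pi^n$ and a point mass on the genome that repeats the rarest letter. For any scheme, $R_r(\nu)\ge\pi^n/4$. Also $\nu\le\pi_*^{-n}\pi^n$, so $\nu$ is an equilibrium whenever $\pi_*^{-n}\le M/4$. Taking the largest such $n$, Eq. (B1) gives information $\Omega(L)$. This covers the lower bounds for $\Lambda\le1$ and for asexual reproduction.

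### 2. The tree

Assume $\Lambda>1$. Let $u_*=\sup\{u:\tau(u)\le\Lambda\}$, so that $1\le u_*\le\Lambda$. Fix $\epsilon\in(0,1)$, and put $J=\lfloor u_*/\epsilon\rfloor$ and $M'=M/L^6$.

For each $i=1,\dots,J$, choose an $(i\epsilon)$-tree of depth $t_i$ with $g_i\ge2$ leaves, such that

$$t_i/\log_2g_i\le\tau(i\epsilon)+\epsilon.$$

After pruning and lowering labels, we may assume that all its leaves have depth $t_i$ and label $i\epsilon$.

Start from a root with label $0$. In stage $i$, first give each current leaf one parent with label $i\epsilon$. Then graft the $i$th tree onto all leaves, and do this $\lfloor\epsilon\ln M'/\ln g_i\rfloor$ times in succession.

Each level in stage $i$ has at most $M'^{\,i\epsilon}$ nodes, with labels at least $i\epsilon$. Hence

$$\sum_{|v|=d}M'^{-z_v}\le1\quad\text{for every }d.\tag{B2}$$

The final tree has $n$ leaves, all at a depth $T=O(L)$, where

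$$\ln n=J\epsilon\ln M'-O(1),\qquad T\le J+\epsilon\log_2M'\sum_{i=1}^J\big(\tau(i\epsilon)+\epsilon\big).\tag{B3}$$

### 3. The equilibrium

Identify the leaves with the $n$ sites. The spectral radius is at most the maximum absolute row sum, so some letter $x_0$ has $\Vert W^T(\cdot|x_0)-\pi\Vert_1\ge\lambda^T$.

For each node $v$, let $\mu_v$ be the product distribution with marginal $W^{T-|v|}(\cdot|x_0)$ at the sites in the subtree of $v$, and $\pi$ elsewhere. Put $\kappa=L^{-2}$ and

$$\nu=\kappa\pi^n+\sum_vp_v\mu_v.$$

Here $p_v=\kappa M'^{-z_v}$ except at the root $\varnothing$, which takes the remaining mass. By Eq. (B2), $p_\varnothing=1-O(1/L)$.

Order the parents of each node. For $0\le d<T$, let $S_d$ be the set of sites whose path from the root goes to a first parent on leaving depth $d$. Let $r$ choose $d$ uniformly and use the mask $S_d$. When a node has only one parent, take its second parent to be the neutral class $\pi^n$, with frequency $\kappa$ and label $0$.

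Let $v$ be a non-leaf with parents $v1$ and $v2$. The offspring of $\mu_{v1}$ and $\mu_{v2}$ under the mask $S_{|v|}$ has distribution exactly $\mu_v$. Its coefficient in the bilinear expansion of $MR_r(\nu)$ is at least

$$\frac{M\kappa^2}{T}\,M'^{-z_{v1}-z_{v2}}\ge M'^{\,1-z_{v1}-z_{v2}}\ge M'^{-z_v}\ge p_v.$$

Different nodes use different terms of the expansion. Matings of two neutral parents contribute $M\kappa^2\pi^n$. This dominates $\kappa\pi^n+\sum_{|v|=T}p_v\mu_v$, because $\mu_v\le\pi^n/\pi_*$ for each leaf. Thus $\nu\le MR_r(\nu)$.

By Eq. (B1) and Pinsker's inequality,

$$D(\nu\Vert\pi^n)\ge\tfrac12p_\varnothing\,n\,2^{-T/\Lambda}-\ln2.$$

By Eq. (B3), $n2^{-T/\Lambda}$ is at least a constant times $M'$ raised to the power

$$\sum_{i=1}^J\epsilon\Big(1-\frac{\tau(i\epsilon)+\epsilon}{\Lambda}\Big).$$

Since $\tau$ is monotone, this sum tends to $\theta(\Lambda)$ as $\epsilon\to0$. This proves the lower bound in part (b).

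For part (c), list the sites in the left-to-right order of the tree. The scheme now chooses $S=\{1,\dots,i\}$, with $i$ uniform in $\{0,\dots,n\}$. For each non-leaf $v$, one of these masks produces $\mu_v$ from its parents. The same proof therefore works if $M\kappa^2/(n+1)\ge M'$. Since $n\le M'^{\Lambda}$, we may take $M'=M^{1/(1+\Lambda)}/L^6$. ∎

## Appendix C: Upper bounds in Theorem 1

Fix a genome length and a history. All constants and error terms below are independent of both.

### 1. Information and rarity

A *block* is a set of sites. For a population $\nu$ in the history and a block $B$, let $f_B$ be the density of the $B$-marginal of $\nu$ with respect to $\pi^B$. Define

$$w_B(X)=\max\{0,\ln f_B(X)\},\qquad\rho_B(X)=-\ln\nu\{X':w_B(X')\ge w_B(X)\},$$

$$a(B)=\max_{X\in\operatorname{supp}\nu}\frac{w_B(X)}{L+\rho_B(X)}.$$

We call $\rho_B$ the *rarity*. It satisfies $\nu(\rho_B\ge s)\le e^{-s}$. When applied to an ancestor, these quantities refer to that ancestor's generation.

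For real $N\ge1$, let $V(N)$ be the supremum of $\sum_ja(B_j)$ over families of at most $N$ disjoint blocks in a common generation. It is finite because $n$ is fixed. In every generation,

$$D(\nu\Vert\pi^n)\le\mathbb E_\nu w_{[n]}\le(L+1)V(1).\tag{C1}$$

### 2. Pedigrees

Draw a genome $X_\varnothing$ from some generation. Given $X_v$, draw its parents $X_{v1},X_{v2}$ and its mask $S_v$ from their conditional distribution given that offspring, under the reproduction rule of Section II A. Continue independently along each branch. Call the resulting law $P$.

A *cut* $\mathcal K$ is the leaf set of a finite subtree that contains the root and in which each node has zero or two parents. If this subtree has $m$ internal nodes, then $|\mathcal K|=m+1$. There are at most $4^m$ such cuts.

Let $P_{\mathcal K}$ be the law under which the genomes on the cut and the masks are drawn independently from their populations and schemes, and reproduction then proceeds without selection. By Bayes' rule, the density of $P$ with respect to $P_{\mathcal K}$ on this subtree has one factor $\nu_{g+1}/R_{r_g}(\nu_g)$ for each internal node. Hence

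$$P\le M^mP_{\mathcal K}.\tag{C2}$$

Given a block $B$, put $B_\varnothing=B$, $B_{v1}=B_v\cap S_v$ and $B_{v2}=B_v\setminus S_v$. The blocks on a cut partition $B$. Write $w_v=w_{B_v}(X_v)$ and $\rho_v=\rho_{B_v}(X_v)$.

The first lemma applies hypercontractivity, in the manner of Ahlswede and Gács [17].

**Lemma C.1.** *There are numbers $\eta_t\in[0,1]$, depending only on $W$ and satisfying $\eta_t^{1/t}\to\lambda^2$, such that for every cut with $m$ internal nodes and every $s\ge0$,*

$$P\Big(w_\varnothing>\sum_{v\in\mathcal K}\eta_{|v|}w_v+s\Big)\le M^me^{-s/2}.$$

*Proof.* Define $T_t\psi(y)=\sum_x\pi(x)W^t(y|x)\psi(x)/\pi(y)$. Let $\sigma_t$ be the norm of $T_t$ on mean-zero functions in $L^2(\pi)$, so that $\sigma_t^{1/t}\to\lambda$. Set

$$\eta_t=\min\{1,2\sigma_t^2/\pi_*\},\qquad1/p_t=1-\eta_t/2.$$

We claim that $\Vert T_t\psi\Vert_2\le\Vert\psi\Vert_{p_t}$ for $\psi\ge0$. If $\eta_t=1$, this is contraction in $L^2$. Otherwise, normalize so that $\mathbb E_\pi\psi=1$. Pinsker's and Jensen's inequalities give

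$$\ln\Vert T_t\psi\Vert_2\le\frac{\sigma_t^2}{2}\Vert\psi-1\Vert_2^2\le\frac{\sigma_t^2}{2\pi_*}\Vert\psi-1\Vert_1^2\le\frac{\sigma_t^2}{\pi_*}\mathbb E_\pi[\psi\ln\psi]\le\ln\Vert\psi\Vert_{p_t}.$$

A contraction from $L^p$ to $L^2$ with $p\le2$ remains a contraction under tensor powers, by Minkowski's inequality [18]. So the claim holds on any block.

Under $P_{\mathcal K}$, condition on the masks. The sites of $B_v$ reach the root from $X_v$ through $W^{|v|}$, independently for different $v\in\mathcal K$. By Cauchy–Schwarz and the claim,

$$\mathbb E\Big[f_B(X_\varnothing)^{1/2}\prod_{v\in\mathcal K}f_{B_v}(X_v)^{-\eta_{|v|}/2}\Big]
=\Big\langle f_B^{1/2},\bigotimes_{v\in\mathcal K}T_{|v|}^{\otimes B_v}f_{B_v}^{1/p_{|v|}}\Big\rangle_{\pi^B}\le1.$$

On the event in the lemma, $w_\varnothing=\ln f_B(X_\varnothing)$, and the integrand exceeds $e^{s/2}$. Apply Markov's inequality and Eq. (C2). ∎

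The next lemma limits how rare the ancestors can be. Put

$$L'=\frac{L+\ln(8L)}{1-1/L}=L+O(\ln L),$$

and assume that $L$ is large enough that $L'\le2L$. In a pedigree of depth $t$, set $\phi_v=\rho_v$ at depth $t$. At smaller depths, set

$$\phi_v=\max\{\rho_v,\ \phi_{v1}+\phi_{v2}-L'\}.$$

Then $\phi_v\ge\rho_v\ge0$, and the labels $\phi_v/L'$ obey the tree rule.

**Lemma C.2.** *For $s\ge0$, we have $P(\phi_\varnothing>s)\le2Le^{-s/2}$.*

*Proof.* The value $\phi_\varnothing$ is the maximum of $\sum_{v\in\mathcal K}\rho_v-mL'$ over cuts of depth at most $t$. Under $P_{\mathcal K}$ and given the masks, these rarities are independent. Each is stochastically dominated by a unit exponential. With $\zeta=1-1/L\ge1/2$, Eq. (C2) gives

$$\mathbb E_Pe^{\zeta\phi_\varnothing}\le\sum_{m\ge0}(4M)^me^{-\zeta L'm}L^{m+1}=2L.$$

Markov's inequality completes the proof. ∎

**Lemma C.3.** *For every generation, block $B$ and $t\ge1$, there are a number $\rho\ge0$ and an outcome of the depth-$t$ pedigree such that $\phi_\varnothing\le2\rho+L$ and, for every cut of depth at most $t$,*

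$$a(B)\le\frac{1}{L+\rho}\sum_{v\in\mathcal K}\eta_{|v|}w_v+2^{t+2}.\tag{C3}$$

*For this outcome,*

$$L+\rho_v\le(2t+2)(L+\rho)\ \text{ for all }v,\qquad\sum_{|v|=t}(L+\rho_v)\le2^{t+2}(L+\rho).\tag{C4}$$

*Proof.* Let $\rho$ be the rarity of a genome that attains $a(B)$. The event $w_\varnothing\ge a(B)(L+\rho)$ has probability $e^{-\rho}$.

By Lemma C.2, $\phi_\varnothing>2\rho+L$ has probability at most $2Le^{-L/2}e^{-\rho}$. Apply Lemma C.1 with $s=2\rho+2^{t+2}L$ and sum over cuts. The total failure probability is at most $(4/M)^{2^t}e^{-\rho}$. For large $L$, these two bounds add to less than $e^{-\rho}$, so a suitable outcome exists.

Equation (C4) follows from $\phi_v\le\phi_\varnothing+tL'$ and $\sum_{|v|=t}\phi_v\le\phi_\varnothing+(2^t-1)L'$. ∎

### 3. Proof of part (a)

Use the cut at depth $t$ in Eq. (C3), together with $w_v\le V(1)(L+\rho_v)$ and Eq. (C4). Taking the supremum over blocks and generations gives

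$$V(1)\le2^{t+2}\eta_tV(1)+2^{t+2}.$$

If $2\lambda^2<1$, choose $t$ with $2^{t+2}\eta_t\le1/2$. Then $V(1)\le2^{t+3}$, and Eq. (C1) gives $C_W(M)=O(L)$.

For asexual reproduction, at most one node at depth $t$ has a nonempty block. The coefficient $2^{t+2}\eta_t$ can then be replaced by $(2t+2)\eta_t$, which tends to zero for every channel. ∎

### 4. Information that is not rare

For $b\ge0$, define

$$c(B)=\max\{w_B(X):X\in\operatorname{supp}\nu,\ \rho_B(X)\le b\}.$$

Thus $\nu(w_B\ge c(B))\ge e^{-b}$. The successive intersections in the next proof are in the spirit of dependent random choice [19].

**Lemma C.4.** *Fix a constant $K$. Let $0\le b\le KL$ and $t=\lceil L^{1/3}\rceil$, and put $\alpha=\frac14e^{-b}2^{-t^2}$. For disjoint blocks $B_1,\dots,B_N$ in a common generation,*

$$\sum_jc(B_j)\le O(tL)\,\eta_tV(tN)+e^{O(L^{2/3})}\big[V(2/\alpha)+N\big],$$

*where the constants depend only on $K$.*

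*Proof.* Take one random pedigree of depth $t$. For a leaf $\ell$, let $B_{j\ell}$ be the part of $B_j$ inherited from $\ell$. Write $w_{j\ell}=w_{B_{j\ell}}(X_\ell)$ and $c_j=c(B_j)$. Put

$$s_1=2(2^tL+b+2),\qquad s_2=t(L+1)+b+2.$$

For fixed $j$, the inequality of Lemma C.1 for the depth-$t$ cut and $s=s_1$ fails with probability at most $e^{-b-2}$. Each leaf belongs to a cut with $t$ internal nodes. By Eq. (C2) and a union bound, some leaf has $\rho_{B_{j\ell}}(X_\ell)>s_2$ with probability at most $e^{-b-2}$. Hence there is an event $E_j$, of probability at least $e^{-b}/2$, on which

$$c_j\le\eta_t\sum_\ell w_{j\ell}+s_1,\qquad w_{j\ell}\le(L+s_2)\,a(B_{j\ell})\ \text{ for all }\ell.$$

We divide the indices into three types.

*Type I:* $c_j\le3s_1$. These contribute at most $3s_1N$.

*Type II:* for some outcome in $E_j$, the $t$ largest terms $\eta_tw_{j\ell}$ sum to at least $c_j/3$. Choose such an outcome for each $j$ of this type. The corresponding sub-blocks are disjoint and lie in one generation. So these indices contribute at most $3(L+s_2)\eta_tV(tN)$.

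*Type III:* all remaining indices, which form a set $J_0$. Put $d_j=2^{-t}c_j/3$ and $d(J)=\sum_{j\in J}d_j$. On $E_j$, the terms outside the largest $t$ sum to more than $c_j/3$. So at least $t$ leaves have $w_{j\ell}\ge d_j$.

Define $s_3$ by $3e^{-s_3}=M^{-2^t}\alpha/t$.

**Claim.** *Every nonempty $J\subseteq J_0$ contains a set $H$ with $d(H)\ge\alpha d(J)$, for which some block $U\subseteq\bigcup_{j\in H}B_j$ in the generation of the leaves satisfies*

$$\alpha^{1/t}d(H)\le(L+s_3)\,a(U)+|H|+s_3.\tag{C5}$$

To prove the claim, let $Z$ be the total weight $d$ of the indices $j\in J$ for which at least $t$ leaves have $w_{j\ell}\ge d_j$. Then $Z\le d(J)$ and $\mathbb EZ\ge e^{-b}d(J)/2$. So $Z\ge e^{-b}d(J)/4$ with probability at least $e^{-b}/4$.

For a sequence of distinct leaves $\ell_1,\dots,\ell_t$, define

$$H_i=\{j\in J:w_{j\ell_h}\ge d_j\text{ for all }h\le i\},\qquad H_0=J.$$

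There are at most $2^{t^2}$ such sequences. On the event just described, one of them therefore has $d(H_t)\ge\alpha d(J)$. For that sequence, some $i$ satisfies

$$d(H_{i-1})\ge\alpha d(J),\qquad d(H_i)\ge\alpha^{1/t}d(H_{i-1}).\tag{C6}$$

By a union bound, we can fix a sequence and an index $i$ for which Eq. (C6) has $P$-probability at least $\alpha/t$. By Eq. (C2), its probability is at least $3e^{-s_3}$ under $P_{\mathcal K}$, where $\mathcal K$ is the depth-$t$ cut.

Under $P_{\mathcal K}$, fix values of the masks and of $X_{\ell_1},\dots,X_{\ell_{i-1}}$ for which the conditional probability is still this large. Now $H=H_{i-1}$ is fixed, and $d(H)\ge\alpha d(J)$. The blocks $U_j=B_{j\ell_i}$ and their union $U=\bigcup_{j\in H}U_j$ are also fixed. The genome $X_{\ell_i}$ is still distributed as its population $\nu$. Therefore

$$\nu\Big(\sum_{j\in H}w_{U_j}\ge\alpha^{1/t}d(H)\Big)\ge3e^{-s_3}.\tag{C7}$$

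On the other hand, disjoint blocks are independent under $\pi^n$, so

$$\mathbb E_\nu\Big[\frac{\exp\sum_{j\in H}w_{U_j}}{f_U}\Big]\le\prod_{j\in H}\mathbb E_{\pi^n}\max\{1,f_{U_j}\}\le2^{|H|}.$$

Outside a set of $\nu$-probability at most $2e^{-s_3}$, we thus have both

$$\sum_{j\in H}w_{U_j}\le w_U+|H|+s_3\quad\text{and}\quad w_U\le(L+s_3)\,a(U).$$

Some genome satisfies these two inequalities and lies in the event of Eq. (C7). This proves the claim.

Starting from $J_0$, repeatedly remove a set $H$ given by the claim, until at most half of the weight remains. Each removed set has weight at least $\alpha d(J_0)/2$. There are therefore at most $\min\{2/\alpha,N\}$ of them, and their blocks $U$ are disjoint. Summing Eq. (C5) gives

$$\tfrac12d(J_0)\le\alpha^{-1/t}\big[(L+s_3)V(2/\alpha)+(1+s_3)N\big].$$

The Type III indices contribute $3\cdot2^td(J_0)$. Finally, $2^t$, $s_1$, $s_3$ and $\alpha^{-1/t}$ are all $e^{O(L^{2/3})}$, and $s_2=O(tL)$. ∎

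### 5. Proof of part (b)

Fix $\Lambda'>\Lambda\ge1$ and $\epsilon\in(0,1)$.

**An extremal family.** Define

$$h(u)=\frac1{\Lambda'}\int_0^u\tau\big((s-2\epsilon)_+\big)\,ds,\qquad\Gamma(N)=\exp\Big[L'\,h\Big(\frac{\ln N}{L'}\Big)\Big].$$

Let $A=\sup_{N\ge1}V(N)/\Gamma(N)$. This is finite and at least $V(1)$, and we may assume it is positive. Choose disjoint blocks $B_1,\dots,B_N$ in one generation with

$$\sum_ja(B_j)\ge\tfrac12A\,\Gamma(N).\tag{C8}$$

Write $N=e^{uL'}$. The left side of Eq. (C8) is at most $NA$, so $\Gamma(N)\le2N$. Since $\tau(s)\ge s$, the function $h$ grows at least quadratically. Hence $u$ is bounded by a constant depending only on $\Lambda'$.

Put $\bar u=(u-\epsilon)_+$, $\bar\tau=\tau(\bar u)$ and $b=\bar uL'$. Then $\bar\tau$ is bounded as well. Since $\tau$ is nondecreasing and at least $1$,

$$V(Ne^s)\le A\Gamma(N)\,e^{s\bar\tau/\Lambda'}\quad(0\le s\le\epsilon L'),\tag{C9}$$

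$$V(Ne^{-s})\le A\Gamma(N)\,e^{-s/\Lambda'}\quad(0\le s\le\ln N).\tag{C10}$$

**Splitting the ancestry.** Let $\Delta=\lceil L^{1/5}\rceil$. For each $B_j$, take the outcome of depth $\Delta$ and the number $\rho^{(j)}$ given by Lemma C.3. Call a node *common* if its rarity is less than $b$. Form a cut by stopping each path from the root at its first common node, or at depth $\Delta$ if it has none.

Let $\mathcal Q_j$ be the set of common nodes on this cut, and $\mathcal L_j$ the set of its other nodes. For $\ell\in\mathcal L_j$, put $\omega_{j\ell}=(L+\rho_\ell)/(L+\rho^{(j)})$. Equation (C3) gives

$$a(B_j)\le\eta_\Delta\sum_{\ell\in\mathcal L_j}\omega_{j\ell}\,a(B_{j\ell})+\sum_{v\in\mathcal Q_j}c(B_{jv})+2^{\Delta+2}.\tag{C11}$$

We sum this over $j$ and bound the two kinds of term.

**Rare ancestors.** The nodes on the paths to $\mathcal L_j$, labelled by $\phi_v/L'$, form a labelled tree with all labels at least $\bar u$. Lemma A.2, Eq. (A1) and Lemma C.3 give

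$$\sum_{\ell\in\mathcal L_j}\omega_{j\ell}\le6(1+\Delta)^22^{\Delta/\bar\tau},\qquad\omega_{j\ell}\le2(1+\Delta).$$

The blocks $B_{j\ell}$ are disjoint and lie in one generation. Subject to these two bounds, a weighted sum is largest when the weight is placed on the largest values $a(B_{j\ell})$. Hence

$$\sum_{j,\ell}\omega_{j\ell}\,a(B_{j\ell})\le2(1+\Delta)\,V\big(4(1+\Delta)2^{\Delta/\bar\tau}N\big).$$

By Eq. (C9), the right side is at most $\Delta^{O(1)}2^{\Delta/\Lambda'}A\Gamma(N)$. Now $\eta_\Delta=2^{-\Delta/\Lambda+o(\Delta)}$ and $\Lambda<\Lambda'$. So the rare ancestors contribute $o(1)A\Gamma(N)$.

**Common ancestors.** If $u\le\epsilon$, there are none. Otherwise $b=\ln N-\epsilon L'$. At each of the $\Delta+1$ depths, the common nodes supply at most $2^\Delta N$ disjoint blocks in one generation. Apply Lemma C.4 at each depth, with $t=\lceil L^{1/3}\rceil$.

By Eq. (C9), the first term of that lemma is at most

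$$O(tL)\,\eta_t\,(t2^\Delta)^{O(1)}A\Gamma(N)=e^{-\Omega(L^{1/3})}A\Gamma(N).$$

For the second term, $2/\alpha=e^{b+O(L^{2/3})}\le Ne^{-\epsilon L'/2}$. By Eq. (C10), this term is at most

$$e^{O(L^{2/3})}\big[e^{-\epsilon L'/(2\Lambda')}A\Gamma(N)+2^\Delta N\big].$$

In total, the common ancestors contribute at most $o(1)A\Gamma(N)+e^{O(L^{2/3})}N$.

**Conclusion.** Combining these bounds with Eqs. (C8) and (C11),

$$\tfrac12A\Gamma(N)\le o(1)A\Gamma(N)+e^{O(L^{2/3})}N.$$

Since $A$ is finite, we can absorb the first term on the right. This gives

$$V(1)\le A\le\exp\big[L'(u-h(u))+O(L^{2/3})\big].$$

By the definition of $h$, we have $u-h(u)\le2\epsilon+\theta(\Lambda')$. Equation (C1) now gives

$$\limsup_{M\to\infty}\frac{\ln C_W(M)}{\ln M}\le\theta(\Lambda')+2\epsilon.$$

Letting $\epsilon\to0$ and $\Lambda'\to\Lambda$ completes the proof of Theorem 1. ∎

## Appendix D: Proof of Theorem 2

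A reversible channel is self-adjoint on $L^2(\pi)$. For $\psi_x=\mathbf 1_x-\pi(x)$, we therefore have $\langle\psi_x,W\psi_x\rangle\le\lambda\Vert\psi_x\Vert_2^2$. This inequality reads

$$W(x|x)\le\lambda+(1-\lambda)\pi(x)=W_\lambda(x|x).\tag{D1}$$

Since $d_+$ is nondecreasing in its first argument,

$$I^{\rm copy}(W)\le I^{\rm copy}(W_\lambda)=I(W_\lambda).$$

Thus $\gamma$ is well defined, and $\gamma\le\lambda$.

Suppose that $\gamma=\lambda$. If $\lambda=0$, self-adjointness gives $W=W_0$. If $\lambda>0$, then $d_+$ is strictly increasing at $W_\lambda(x|x)$, so Eq. (D1) is an equality for every $x$. Each $\psi_x$ is then an eigenvector with eigenvalue $\lambda$. These functions span the mean-zero functions, so $W=W_\lambda$. In either case $I^{\rm trans}(W)=0$.

Conversely, suppose that $I^{\rm trans}(W)=0$. Then $D(W(\cdot|x)\Vert\pi)=d_+(W(x|x),\pi(x))$ for every $x$. By the chain rule for divergence, there are numbers $\gamma_x\ge0$ with $W(y|x)=(1-\gamma_x)\pi(y)$ for $y\ne x$. Detailed balance makes all the $\gamma_x$ equal. So $W=W_\gamma$ and $\lambda=\gamma$.

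Parts (a) and (b) follow from Theorem 1, because $\theta$ vanishes on $[0,1]$ and is strictly increasing on $[1,\infty)$. ∎
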